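\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}

\def\esp{\mathbb E}
\def\pr{\mathbb P}
\def\Rset{\mathbb R}
\def\rmd{\mathrm d}
\def\loss{\mathcal L}
\def\model{\mathcal P}
\newcommand\1[1]{\mathbbm{1}_{\{#1\}}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Conditioning on an extreme event in high dimension:\\ How many exceedances are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate tail probabilities and conditional tail characteristics of all linear combinations of a regularly varying vector in $\Rset^d$ with index $\alpha>1$. The Pareto approximation is assumed on a region in which each combination has $k$ exceedances on average, and the law is arbitrary elsewhere. We find the minimax rate and show that uniformly consistent estimation is possible if and only if $k/(\log d+d^{1-\alpha/2})\to\infty$. For $\alpha\ge2$ the requirement is thus logarithmic in the dimension, whereas every method that treats the combinations one pair at a time needs $k/d\to\infty$. The optimal rate is attained by a quasi-spectral estimator whose conditioning event and tail index are learned from the data.
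\end{abstract}

\section{Introduction}
Let $X$ be a regularly varying vector in $\Rset^d$ with index $\alpha$, for instance the losses on $d$ assets. For portfolios $v,w\in\Rset^d$ one would like to know the Value-at-Risk of $\ip wX$, the conditional tail distribution
\begin{align}\label{eq:ctd}
\lim_{x\to\infty}\pr(\ip wX>yx\mid \ip vX>x)\;,
\end{align}
and the conditional tail expectation
\begin{align}\label{eq:cte}
\lim_{x\to\infty}x^{-1}\esp[\ip wX\mid \ip vX>x]\;.
\end{align}
Portfolios are usually selected after looking at the data, so the estimates should be accurate for all $v$ and $w$ simultaneously.

The empirical estimator of (\ref{eq:ctd}) counts joint exceedances. Kulik and Tong \cite{KT}, building on \cite{BS}, proposed to integrate out the Pareto factor of the limit law. Their \textit{quasi-spectral} estimator for a pair $(X,Y)$ averages $(Y_i/(yX_i)\wedge1)^\alpha$ over the observations with large $X_i$. An observation then contributes to the estimate even if it misses the event of interest. In dimension two this reduces the asymptotic variance by a constant factor. It leaves two questions: how much can the principle gain, and on which extreme event should one condition?\\

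We answer both. Suppose that the Pareto approximation has relative error $\delta$ on the region where some portfolio exceeds, in absolute value, its own quantile of order $1-k/n$. For $k$ at most polynomial in $d$, the minimax error over all pairs of portfolios is of order
\begin{align}\label{eq:rate}
\delta+\sqrt{\frac{\log d+G}{k}}\;,\qquad
G=\begin{cases}d^{1-\alpha/2}\;,&1<\alpha<2\;,\\ (k\wedge d)^{1-2/\alpha}\;,&\alpha\ge2\;,\end{cases}
\end{align}
whenever this quantity is small. For (\ref{eq:cte}) we require $\alpha\ge2$. No sparsity, factor structure or parametric form is imposed. In contrast, any estimator that uses only the two series $\ip v{X_i}$ and $\ip w{X_i}$ for the pair $(v,w)$ fails unless $k/d\to\infty$. This applies to the empirical estimator and also to the bivariate estimator of \cite{KT}.

The right conditioning event is that $X$ leaves a convex set determined by the unknown exponent measure. The observations inside this set are arbitrary and may far outnumber the extreme ones, so it is not clear that the set can be located. We construct an iteration that approaches it from the outside and finds it, up to a constant dilation, at no cost in the rate.\\

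For fixed $d$, spectral estimators of portfolio risk were studied in \cite{MR}, and extreme half-space depth and its regions in \cite{ELL,HE}. The high-dimensional theory of \cite{BCEV} concerns tail dependence of groups of coordinates, not of all linear combinations. Our bound for the stochastic error is related to random discretization of $L_p$ norms \cite{BLM,GR,Kosov}. For the function $|z|^p$ with $p\ge2$ see the recent papers \cite{DKM1,DKM2}; we claim no novelty for that case, and give a proof because we need non-smooth functions of two linear forms. For $p<2$ the factor $d^{1-p/2}$ appears, up to logarithms, in the analysis of sensitivity sampling \cite{CD,WY}; see also \cite{DK}. We remove the logarithms, which makes the threshold exact. In these sampling problems the law of the points is given or chosen by the user, while here the usable part of the sample has to be identified.

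Section \ref{sec:prel} describes the model and Section \ref{sec:main} states the main results. The estimator is constructed in Section \ref{sec:event} and applied to (\ref{eq:ctd}) and (\ref{eq:cte}) in Section \ref{sec:appl}. Proofs are collected in Section \ref{sec:tech}. The last section discusses limitations.

\section{Preliminaries}\label{sec:prel}
The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P$, and $d,k\ge2$ are integers. We write $|x|_2$ for the Euclidean norm and $|z|=|z_1|\vee|z_2|$ on $\Rset^2$. The dual of a norm $h$ is $h^*(x)=\sup_{w\neq0}|\ip wx|/h(w)$. We call $N$ an \textit{$L_p$ norm} if it is a norm and $N(w)^p=\int|\ip wx|^p\pi(\rmd x)$ for some measure $\pi$. Every Euclidean norm is an $L_p$ norm, with $\pi$ Gaussian.

\subsection{Multivariate regular variation}
An exponent measure is a measure $\nu$ on $\Rset^d\setminus\{0\}$ that is finite away from the origin and satisfies $\nu(tA)=t^{-\alpha}\nu(A)$. We assume that $\alpha>1$ and that $\nu$ is not concentrated on a hyperplane. Put
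\begin{align*}
q(w)=\Big(\frac nk\,\nu\{x:|\ip wx|>1\}\Big)^{1/\alpha}\;,\qquad D=\{x:|\ip wx|\le q(w)\text{ for all }w\}\;.
\end{align*}
Since $n\nu\{|\ip wx|>q(w)\}=k$, the number $q(w)$ is the two-sided Value-at-Risk of $w$ at level $k/n$ under $\nu$.

\begin{definition}
For $\delta\in[0,1]$, the class $\model=\model(\alpha,d,n,k,\delta)$ consists of all pairs $(P,\nu)$ such that
\begin{align}\label{eq:model}
|P(A)-\nu(A)|\le\delta\,\nu(A)\qquad\text{for all Borel sets }A\subseteq D^c\;.
\end{align}
\end{definition}
Nothing is assumed about $P$ on $D$. The class is invariant under invertible linear maps, so it singles out no particular norm.

\subsection{Quasi-spectral decomposition}
Let $\rho$ be any norm. Under $\nu$ restricted to $\{\rho>1\}$ and normalized, $\rho(x)$ is Pareto and independent of $x/\rho(x)$. Hence, for $f$ positively homogeneous of order $\alpha$,
\begin{align}\label{eq:I}
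I(f)=\frac nk\int_{\rho>1}f\big(x/\rho(x)\big)\,\nu(\rmd x)
\end{align}
does not depend on $\rho$: for $f\ge0$ it equals $(n/k)\nu\{f>1\}$. In particular $q(w)^\alpha=I(|\ip w\cdot|^\alpha)$, so $q$ is an $L_\alpha$ norm and $D=\{q^*\le1\}$.

\begin{lemma}[Lewis \cite{Lewis}]\label{lem:lewis}
Let $p>1$ and let $N$ be an $L_p$ norm given by $\pi$. After a linear change of coordinates, the image $\mu$ of $|x|_2^p\,\pi(\rmd x)$ under $x\mapsto x/|x|_2$ satisfies $\int\theta\theta^\top\mu(\rmd\theta)=\mathrm{Id}$.
\end{lemma}
In these coordinates $\mu$ has mass $d$ and $N(w)^p=\int|\ip w\theta|^p\rmd\mu$. By H\"older's inequality and $|\ip w\theta|\le|w|_2$,
\begin{align}\label{eq:lewis}
N(w)/|w|_2\quad\text{lies between $1$ and }d^{1/p-1/2}\;.
\end{align}
Taking $N=q$, we find that
\begin{align*}
S=I\big((q^*)^\alpha\big)=\frac nk\,\nu(D^c)
\end{align*}
lies between $d$ and $d^{\alpha/2}$. We shall only use $\sqrt d\le S\le d^\alpha$.

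\subsection{Representation of conditional tail characteristics}
A family $(H_a)_{a>1}$ of functions on $\Rset^2$ is \textit{admissible} if $H_a$ is positively homogeneous of order $a$ and, for some $C_H$,
\begin{align*}
|H_a(z)-H_\alpha(z')|\le C_H(|a-\alpha|+|z-z'|)\qquad\text{when }|z|=|z'|=1,\ |a-\alpha|\le1/C_H\;.
\end{align*}
The object to be estimated is $T(v,w)=I\big(H_\alpha(\ip v\cdot,\ip w\cdot)\big)$. Integrating out the Pareto factor gives the following examples:
\begin{align*}
H^{(0)}_a(z)&=|z_1|^a\;,&T^{(0)}(v,w)&=q(v)^\alpha\;,\\
H^{(1)}_a(z)&=(z_1\wedge z_2)_+^a\;,&T^{(1)}(v,w)&=\frac nk\,\nu\{\ip vx>1,\ip wx>1\}\;,\\
H^{(2)}_a(z)&=\frac a{a-1}z_2(z_1)_+^{a-1}\;,&T^{(2)}(v,w)&=\frac nk\int_{\ip vx>1}\ip wx\,\nu(\rmd x)\;.
\end{align*}
The first two are admissible for all $\alpha>1$ and the third for $\alpha\ge2$. In each case
\begin{align*}
c_H=\tfrac12\{H_\alpha(1,1)+H_\alpha(-1,-1)\}\neq0\;.
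\end{align*}
The error of an estimator $\hat T$ is measured by
\begin{align*}
\loss=\sup_{q(v)\le1,\ q(w)\le1}|\hat T(v,w)-T(v,w)|\;.
\end{align*}
Each portfolio is scaled by its own Value-at-Risk, so a well hedged portfolio must be treated with the same relative accuracy as a risky one.

\section{Uniform convergence and optimality}\label{sec:main}
Given a norm $\rho$ and an estimator $\hat\alpha$, formula (\ref{eq:I}) suggests the quasi-spectral estimator
\begin{align}\label{eq:est}
\hat T(v,w)=\frac1k\sum_{i=1}^nH_{\hat\alpha}\Big(\frac{\ip v{X_i}}{\rho(X_i)},\frac{\ip w{X_i}}{\rho(X_i)}\Big)\1{\rho(X_i)>1}\;.
\end{align}
In Section \ref{sec:event} we choose $\rho$ and $\hat\alpha$ from the data. Besides $k$, the procedure is given only a lower bound $\alpha_0$ for the index: $\alpha_0=2$ if $\alpha\ge2$, and any $\alpha_0\in(1,\alpha]$ otherwise. Throughout, $H$ is admissible, and $c,C$ are positive constants that depend only on $\alpha$, $\alpha_0$ and $H$. With $G$ as in (\ref{eq:rate}), let
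\begin{align*}
r=\sqrt{\frac{\log(kd)+G}k}\;,\qquad r_0=\sqrt{\frac{\log d+G}k}\;.
\end{align*}

\begin{theorem}\label{theo:upper}
If $\delta+r\le c$, the estimator of Section \ref{sec:event} satisfies
\begin{align*}
\sup_{\model}\pr\big(\loss>C(\delta+r)\big)\le\frac C{kd}\;.
\end{align*}
\end{theorem}

\begin{theorem}\label{theo:lower}
Let $c_H\ne0$ and $n\ge Ckd$. Every estimator, even one that knows $\alpha$, satisfies
\begin{align*}
\sup_{\model}\pr\big(\loss\ge c\{1\wedge(\delta+r_0)\}\big)\ge\frac13\;.
\end{align*}
\end{theorem}
The two bounds match whenever $\log k=O(\log d+G)$. Call an estimator \textit{pairwise} if $\hat T(v,w)$ is a function of $v$, $w$ and $(\ip v{X_i},\ip w{X_i})_{i\le n}$.

\begin{theorem}\label{theo:pair}
Let $c_H\ne0$ and $n\ge Ckd$. Even for $\delta=0$ and known $\alpha$, every pairwise estimator satisfies
\begin{align*}
\sup_{\model}\pr\big(\loss\ge c\{1\wedge(d/k)\}\big)\ge\frac13\;.
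\end{align*}
\end{theorem}
The three theorems are proved in Section \ref{sec:tech}. They immediately give the following criterion.

\begin{corollary}
Fix $\alpha>1$ and $H$ with $c_H\neq0$. Consider a sequence of classes with $n\ge Ckd$ and $\delta\to0$. An estimator with $\loss\to0$ in probability, uniformly over $\model$, exists if and only if
\begin{align*}
\frac k{\log d+d^{1-\alpha/2}}\to\infty\;.
\end{align*}
A pairwise estimator with this property exists only if $k/d\to\infty$.
\end{corollary}

\section{Choice of the conditioning event}\label{sec:event}
We want $\rho=h^*$ with $q\le h\le Cq$. The first inequality excludes the observations in $D$, and the second retains enough of the others. It is tempting to alternate between estimating $q$ by (\ref{eq:est}) and updating $\rho$. However, an error in $\rho$ then enters each term to the power $\alpha$ and need not shrink. We use moments over a wide annulus instead. For a Pareto radius each dyadic shell contributes equally to the moment of order $\alpha$, so misplacing the annulus by one shell has a small effect.

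Given an exponent $\beta$ and a Euclidean norm $h_0$, define
\begin{align}\label{eq:search}
h_j(w)^\beta=2^{-j}h_0(w)^\beta+\frac{2^\beta}k\sum_{i=1}^n|\ip w{X_i}|^\beta\,\1{1<h_{j-1}^*(X_i)\le256}
\end{align}
for $1\le j\le\lceil6\beta\log_2(kd)\rceil$. We call this the \textit{search}, and its last iterate the output. All steps use the same observations, and each value of $h_{j-1}^*$ is obtained from a convex program. Decreasing a regularizing term geometrically is a device from sparsification algorithms \cite{KLMMS,JLLS}. Put $\kappa=1/(200\log(2d))$.

\begin{proposition}\label{prop:search}
Let $(P,\nu)\in\model$ and $\delta+r\le c$. Let $h_0$ and $\beta$ be deterministic, with
\begin{align}\label{eq:start}
kd\,q\le h_0\le(kd)^6q\;,
\end{align}
$\alpha_0\le\beta\le\alpha$ and $\alpha-\beta\le1/100$. If $\alpha<2$, assume also that $\alpha-\beta\le2\kappa$. Then, with probability at least $1-C/(kd)$, the output satisfies
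\begin{align*}
q\le h\le CS^{1/\beta-1/\alpha}q\;.
\end{align*}
\end{proposition}

\subsection{Unknown $\alpha$}
To use Proposition \ref{prop:search} we need $\alpha$ up to an error of order $1/\log d$. A single coordinate is not enough for this when $k$ is of order $\log d$, so for $\alpha_0=2$ the search is run twice.

Write $Y_{(K)}$ for the $K$th largest of $Y_1,\dots,Y_n$. For a norm $\rho$ let $Y_i=\rho(X_i)$, $M=\#\{i:Y_i>1\}$, $K=\lceil Md^{-1/3}\rceil$ and
\begin{align*}
\hat\alpha(\rho)=\frac{\log(M/K)}{\log Y_{(K)}}\;.
\end{align*}
Split the sample into five blocks of size $n'=\lfloor n/5\rfloor$. Within a block, $n$ and $k$ stand for $n'$ and $kn'/n$. This leaves $q$, $D$ and $T$ unchanged, and the proof of Theorem \ref{theo:upper} does not need $k$ to be an integer.
\begin{enumerate}
\item On block 1, let $e$ be the Euclidean norm, given by John's ellipsoid, with $1\le e(w)/\max_i|\ip w{X_i}|\le\sqrt d$. Put $h_0=8kd^2e$. With $Y_i$ the absolute value of the first coordinate of $X_i$, put
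\begin{align*}
\alpha'=\frac{\log(K_1/K_2)}{\log(Y_{(K_2)}/Y_{(K_1)})}\;.
\end{align*}
Here $K_1=\lfloor k/2\rfloor$, while $K_2=\lfloor k/4\rfloor$ if $\alpha_0=2$ and $K_2=\lceil\sqrt k\rceil$ otherwise.
\item If $\alpha_0<2$, put $\alpha''=\alpha'$. If $\alpha_0=2$, run the search on block 2 with $\beta=2\vee(\alpha'-1/200)$, call its output $h$, and compute $\alpha''=\hat\alpha(h^*)$ on block 3.
\item Run the search on block 4 with $\beta=\alpha_0\vee(\alpha''-\kappa)$. Let $\rho$ be the dual of its output.
\item On block 5, compute $\hat\alpha=\hat\alpha(\rho)$ and the estimator (\ref{eq:est}).
\end{enumerate}
If some step is undefined, put $\hat T=0$.

\section{Conditional tail distribution and expectation}\label{sec:appl}
If $X$ is regularly varying with exponent measure $\nu$, the limits (\ref{eq:ctd}) and (\ref{eq:cte}) equal
\begin{align}\label{eq:ratios}
\frac{T^{(1)}(v,w/y)}{T^{(1)}(v,v)}\qquad\text{and}\qquad\frac{T^{(2)}(v,w)}{T^{(1)}(v,v)}\;.
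\end{align}

\begin{corollary}
Let $(P,\nu)\in\model$ and $\epsilon=\delta+r\le c$. With probability at least $1-C/(kd)$ the following statements hold.
\begin{enumerate}
\item The estimator $\hat q(w)=\hat T^{(0)}(w,w)^{1/\hat\alpha}$ satisfies $|\hat q(w)/q(w)-1|\le C\epsilon$ for all $w\ne0$. Hence a minimizer of $\hat q$ over any set of portfolios minimizes $q$ up to a factor $1+C\epsilon$.
\item Let $b\ge C\epsilon$. The plug-in estimator of the first ratio in (\ref{eq:ratios}) has error at most $C\epsilon/b$, for all $y\ge1$ and all $v,w$ with $q(v),q(w)\le1$ and $T^{(1)}(v,v)\ge b$. If $\alpha\ge2$, the same holds for the second ratio.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{theo:upper} to $H^{(0)}$, $H^{(1)}$ and $H^{(2)}$. In the first statement, homogeneity reduces the claim to $q(w)=1$.
\end{proof}
The condition involving $b$ is a tail balance condition. For symmetric $\nu$ and $q(v)=1$ it holds with $b=1/2$.

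\subsection{A toy example}
Let $X=\pm RAe_J$, where the sign is symmetric, $R$ is standard Pareto with index $\alpha\ge2$, $J$ is uniform on $\{1,\dots,d\}$, and the three are independent. The invertible matrix $A$ is unknown. Then (\ref{eq:model}) holds with $\delta=0$ and $k=n/d$. All portfolios are therefore estimated consistently once $n/(d\log d)\to\infty$. On the classes with $n$ equal to a large constant times $kd$, a pairwise method needs $n/d^2\to\infty$.

\section{Technical Details}\label{sec:tech}
Below, $\varepsilon_i$ are independent random signs. Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Dudley (see \cite{BLMa}), we use four known facts.
\begin{itemize}
\item \textit{Uniform convexity} (Clarkson's inequality and \cite{BCL}). Let $\|\cdot\|$ be an $L_p$ norm with $\alpha_0\le p\le\alpha$. If $u_0$ is the point of least norm in a closed convex set that contains $u_1$, then
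\begin{align}\label{eq:convex}
\|u_1\|^{p\vee2}-\|u_0\|^{p\vee2}\ge c\,\|u_1-u_0\|^{p\vee2}\;.
\end{align}
\item \textit{Contraction} \cite{Maurer}. If $\phi:\Rset^2\to\Rset$ is $1$-Lipschitz for the Euclidean norm, then $\esp\sup_u\sum_i\varepsilon_i\phi(z_i(u))\le\sqrt2\sum_{l=1}^2\esp\sup_u\sum_i\varepsilon_iz_{il}(u)$.
\item \textit{Bousquet's inequality} \cite{BLMa}. For i.i.d.\ $\xi_i$ and a class of functions with $|f|\le1$ and $n\esp f^2\le\sigma^2$, the variable $Z=\sup_f|\sum_i(f(\xi_i)-\esp f)|$ exceeds $2\esp Z+C(\sigma\sqrt t+t)$ with probability at most $e^{-t}$.
\item \textit{The VC bound} \cite[Theorem 2.6.7]{VW}. For any probability measure $Q$, a family of linear forms on $\Rset^d$, clipped to $[-1,1]$ and $\epsilon$-separated in $L_2(Q)$, has at most $\exp\{Cd\log(e+1/\epsilon)\}$ elements.
\end{itemize}

\subsection{A sampling inequality}
\begin{proposition}\label{prop:sampling}
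Let $\alpha_0\le p\le\alpha$ and let $N$ be an $L_p$ norm. Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ with
\begin{align*}
N^*(\xi)\le1\;,\qquad n\esp|\ip w\xi|^p\le kN(w)^p\ \text{ for all }w\;,\qquad n\pr(\xi\ne0)\le2kd^\alpha\;.
\end{align*}
Let $F(0)=0$ and $|F(z)-F(z')|\le|z-z'|(|z|\vee|z'|)^{p-1}$. Put
\begin{align*}
\gamma=\log(kd)+\begin{cases}d^{1-p/2}\;,&\alpha<2\;,\\(k\wedge d)^{1-2/\alpha}\;,&2\le p=\alpha\;,\\k^{1-2/\alpha}\;,&2\le p<\alpha\;.\end{cases}
\end{align*}
If $\gamma\le k$, then with probability at least $1-(kd)^{-2}$,
\begin{align*}
Z_F:=\sup_{N(v),N(w)\le1}\Big|\sum_{i=1}^nF(\ip v{\xi_i},\ip w{\xi_i})-n\esp F(\ip v\xi,\ip w\xi)\Big|\le C\sqrt{k\gamma}\;.
\end{align*}
\end{proposition}
For $p\ge2$ the proof controls approximations at all scales by a single potential. An argument of this kind, with an entropy potential, is used in \cite{BIK}.

\begin{proof}
For $u=(v,w)$ write $A_iu=(\ip v{\xi_i},\ip w{\xi_i})$ and $\|u\|^p=N(v)^p+N(w)^p$, so that $|A_iu|\le\|u\|$. Let $U=\{u:N(v),N(w)\le1\}$ and
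\begin{align*}
L=k+\sup_{u\in U}\sum_i|A_iu|^p\;,\qquad R=\sup_{u\in U}\Big|\sum_i\varepsilon_iF(A_iu)\Big|\;.
\end{align*}
In Steps 1--3 the $\xi_i$ are fixed and the zero ones are discarded. We assume that $m\ge1$ indices remain, and put $\lambda=\log(2m)$.

\medskip\noindent\textit{Step 1: coding a point $u\in U$.}
A \textit{state} is a closed convex subset of $\Rset^{2d}$ that contains $u$. Its \textit{centre} $\bar u$ is its point of least norm. To \textit{refine} a state on an index set $B$ to precision $\epsilon$, repeat the following cut as long as some $i\in B$ has $|A_i(u-\bar u)|>\epsilon$. Take the first such $i$, find the half-open cell of the grid $(\epsilon/2)\mathbb Z^2$ that contains $A_iu$, and intersect the state with the preimage under $A_i$ of the closed cell.

A cut moves the centre by at least $\epsilon/2$, and always $\|\bar u\|\le\|u\|\le2$. By (\ref{eq:convex}), along any sequence of refinements,
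\begin{align}\label{eq:budget}
\sum_{\text{cuts}}\epsilon^{p\vee2}\le C\;.
\end{align}
No index is cut twice in one refinement. Suppose that reference points $y_i$ with $|y_i-A_iu|\le2\epsilon$ are known. Give $i\in B$ the label $0$ if it is not cut. Otherwise give it one of $81$ labels, specifying its cell relative to the cell of $y_i$. The old state, the reference points and the labels determine the new state. For $\theta\le1/2$, assign probability $1-\theta$ to the label $0$ and $\theta/81$ to each other label, independently over $B$. The \textit{cost} of a labelling is minus the logarithm of its probability. With $s$ cuts, the cost is at most
\begin{align}\label{eq:cost}
2\theta|B|+s\log(81/\theta)\;.
\end{align}

The \textit{main run} starts from $\Rset^{2d}$, with centre $u_0=0$, and refines on all indices to the precisions $2^{-j}$, $j=1,2,\dots$ Let $u_j$ be the centre after stage $j$ and $s_j$ the number of cuts at that stage. The reference points are $A_iu_{j-1}$. The labels of the first $j$ stages form the \textit{record} $\omega_j$, which determines $u_1,\dots,u_j$.

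If $p<2$, then $s_j\le C4^j$ by (\ref{eq:budget}), so stage $j$ has at most $\exp\{C4^j\log(2+m4^{-j})\}$ labellings. Multiplying over the stages gives an estimate of Carl--Maurey type \cite{Carl}. For any $m$ vectors with $N^*(\xi_i)\le1$ and $0<t\le1$, a subset of $U$ that is $t$-separated for $\max_i|A_i\cdot|$ has cardinality at most
\begin{align}\label{eq:cover}
\exp\{Ct^{-2}\log(2+mt^2)\}\;.
\end{align}

We also need a weighted union bound. Suppose that $\sum_\omega e^{-K_\omega}\le1$ and $\pr(Z_\omega>b_\omega+\sigma_\omega\sqrt{2t})\le2e^{-t}$ for all $t>0$. Then there is a random variable $W\ge0$ with $\esp W\le2$ such that
\begin{align}\label{eq:union}
Z_\omega\le b_\omega+\sigma_\omega\sqrt{2(K_\omega+W)}\qquad\text{for all }\omega\;.
\end{align}

\medskip\noindent\textit{Step 2: $p=\alpha\ge2$.}
The definitions in this paragraph apply to every $p\in[2,\alpha]$. Stop the main run at $J=\lceil\log_2(2m)\rceil$ and use $\theta=1/(2m)$. Let $K_j$ be $j\log2$ plus the total cost of $\omega_j$. Then $e^{-K_j}$ sums to at most one over all $j$ and all records. By (\ref{eq:budget}) and (\ref{eq:cost}),
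\begin{align}\label{eq:K}
\sum_j2^{-jp}K_j\le C\lambda\sum_j2^{-jp}(1+s_j)\le C\lambda\;.
\end{align}
Let $B_j$ be the set of $i\notin B_1\cup\dots\cup B_{j-1}$ with $|A_iu_j|>2^{1-j}$. It is determined by $\omega_j$, and
\begin{align}\label{eq:levels}
2^{-j}<|A_iu|\le6\cdot2^{-j}\quad(i\in B_j)\;,\qquad\sum_j2^{-jp}|B_j|\le L\;.
\end{align}
The remaining indices have $|A_iu|\le3\cdot2^{-J}$ and contribute at most $C$ to $R$.

For a record $\omega$ of $j$ stages, let $Z_\omega$ be the supremum of $|\sum_{i\in B_j}\varepsilon_iF(A_iu)|$ over $u=0$ and all $u\in U$ with this record. By contraction and (\ref{eq:lewis}),
\begin{align*}
\esp_\varepsilon Z_\omega\le C2^{-j(p-1)}\esp_\varepsilon N^*\Big(\sum_{i\in B_j}\varepsilon_i\xi_i\Big)\le C2^{-j(p-1)}d^{1/2-1/p}|B_j|^{1/2}\;.
\end{align*}
McDiarmid's inequality allows us to use (\ref{eq:union}) with $b_\omega=\esp_\varepsilon Z_\omega$ and $\sigma_\omega=C2^{-jp}|B_j|^{1/2}$. By the Cauchy--Schwarz inequality and (\ref{eq:levels}), for every $u$,
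\begin{align*}
\sum_jZ_{\omega_j}\le C\sqrt L\,\Big(\sum_{j\le J}2^{-jp}\big\{4^jd^{1-2/p}+K_j+W\big\}\Big)^{1/2}\;.
\end{align*}
The sum $\sum_{j\le J}2^{-jp}4^j$ is bounded if $p=\alpha>2$ and is at most $C\lambda$ if $p=2$. Hence
\begin{align}\label{eq:R1}
\esp_\varepsilon R\le C\sqrt{L(\lambda+d^{1-2/\alpha})}\;.
\end{align}

\medskip\noindent\textit{Step 3: $\alpha>2$ and $2\le p\le\alpha$.}
Let $Q$ be the largest integer with $2^{Qp}\le L$. For $i\in B_j$ put $y_i^{-1}=0$ and $y_i^0=A_iu_j$. For each $l=1,\dots,Q$ make a new run. It starts from $\Rset^{2d}$ and, for $j=1,\dots,J$, refines on $B_j$ to precision $2^{-j-l}$, with reference points $y_i^{l-1}$ and $\theta=2^{lp}/(2L)$. For $i\in B_j$, let $y_i^l$ be the image under $A_i$ of the centre after stage $j$. Thus $|y_i^l-A_iu|\le2^{-j-l}$.

Let $s_{jl}$ be the number of cuts at stage $j$ of run $l$. Then $\sum_j2^{-jp}s_{jl}\le C2^{lp}$ by (\ref{eq:budget}), and $\log(81/\theta)\le C(1+Q-l)$. By (\ref{eq:cost}) and (\ref{eq:levels}), the costs of the stages of run $l$, weighted by $2^{-jp}$, sum to at most $C2^{lp}(1+Q-l)$.

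For $0\le l\le Q$, the extended record $\omega_{jl}$ consists of $\omega_j$ and the labels of the first $j$ stages of runs $1,\dots,l$. By induction on $l$, it determines $y_i^l$ and $y_i^{l-1}$ on $B_j$. Let $K_{jl}$ be $K_j+(l+1)\log2$ plus the cost of these labels. The numbers $e^{-K_{jl}}$ sum to at most one over all extended records. Summing geometric series and using (\ref{eq:K}),
\begin{align*}
\sum_j2^{-jp}K_{jl}\le C\{\lambda+2^{lp}(1+Q-l)\}\;.
\end{align*}
On $B_j$ we have $|F(y_i^l)-F(y_i^{l-1})|\le C2^{-jp-l}$. Hoeffding's inequality, (\ref{eq:union}) and the Cauchy--Schwarz inequality give, for all $u$ and $l$,
\begin{align*}
\sum_j\Big|\sum_{i\in B_j}\varepsilon_i\{F(y_i^l)-F(y_i^{l-1})\}\Big|\le C2^{-l}\sqrt L\,\{\lambda+W+2^{lp}(1+Q-l)\}^{1/2}\;.
\end{align*}
Sum over $l\le Q$, using $2^{-l}2^{lp/2}\le(2^{lp})^{1/2-1/\alpha}$. The remainder $\sum_j\sum_{B_j}|F(A_iu)-F(y_i^Q)|$ is at most $C2^{-Q}L\le CL^{1-1/\alpha}$. Therefore
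\begin{align}\label{eq:R2}
\esp_\varepsilon R\le C\big(\sqrt{L\lambda}+L^{1-1/\alpha}\big)\;.
\end{align}

\medskip\noindent\textit{Step 4: $\alpha<2$.}
Apply Lemma \ref{lem:lewis} to the norm given by $\tilde N(w)^p=N(w)^p+(n/k)\esp|\ip w\xi|^p$, which satisfies $N\le\tilde N\le2N$. In the new coordinates, for unit vectors $\theta$,
\begin{align*}
n\esp|\xi|_2^p\le kd\;,\qquad n\esp\big[|\xi|_2^{p-2}\ip\xi\theta^2\big]\le k\;,\qquad|\xi|_2\le d^{1/p-1/2}\;.
\end{align*}
The last bound follows from $|\xi|_2^2\le\tilde N(\xi)$ and (\ref{eq:lewis}). For $l\ge0$ put $b_l=2^{-l}d^{1/p-1/2}$. Let \textit{class} $l$ consist of the indices with $b_l/2<|\xi_i|_2\le b_l$. Its size $m_l$ satisfies $\esp m_l\le Ckd^{p/2}2^{lp}$.

Let $[z]_t$ denote $z$ with both coordinates clipped to $[-t,t]$, and put $\phi_t(z)=F([z]_{2t})-F([z]_t)$. On class $l$ we use the decomposition
\begin{align*}
F(z)=F([z]_{t_l})+\sum_{j\ge0}\phi_{2^jt_l}(z)\;,\qquad t_l=\tau_ld^{-1/2}\;,\quad\tau_l=2^{l(1-p/2)}\;.
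\end{align*}

\textit{The first term.} Let $V$ be the sum of $\varepsilon_i\xi_i$ over class $l$, and $p'=p/(p-1)$. As in \cite{Tal}, write $\ip wV=\int\ip w\theta\ip V\theta\rmd\mu$. This gives $\tilde N^*(V)\le(\int|\ip V\theta|^{p'}\rmd\mu)^{1/p'}$. The variable $\ip V\theta$ has variance at most $kb_l^{2-p}$. Its summands are bounded by $b_l$, and $b_l^2\le kb_l^{2-p}$ since $k\ge d^{1-p/2}$. By Bernstein's inequality,
\begin{align*}
\esp\tilde N^*(V)\le Cd^{1/p'}(kb_l^{2-p})^{1/2}=C\sqrt k\,d^{p/4}/\tau_l\;.
\end{align*}
The function $F([\cdot]_{t_l})$ is $t_l^{p-1}$-Lipschitz. By contraction, its contribution to $\esp R$ is at most $C\sqrt{kd^{1-p/2}}\,\tau_l^{p-2}$, which is summable in $l$.

\textit{The other terms.} Fix $t=\tau d^{-1/2}$ with $\tau=2^j\tau_l$. We may assume $t<1$, since otherwise $\phi_t(A_iu)=0$. Condition on the sample and put $s=Lt^{-p}$. The vectors $f_u=(\phi_t(A_iu)/(Ct^p))_i$, indexed by class $l$, have entries in $[-1,1]$, of which at most $s$ are nonzero. Each entry is a $t^{-1}$-Lipschitz function of $[A_iu]_{2t}$.

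Take $\mathcal N\ge2$ of these vectors at mutual Euclidean distances at least $\epsilon\sqrt s$, where $\epsilon\le2$. Any two differ by more than $\epsilon/2$ in at least $\epsilon^2s/8$ coordinates. With positive probability, a random sample of $m'=\lceil16m_l\epsilon^{-2}s^{-1}\log\mathcal N\rceil$ coordinates contains such a coordinate for every pair. Applying (\ref{eq:cover}) to this sample, we see that $x=(\epsilon t)^2\log\mathcal N$ satisfies $x\le C\log\{C+Cxm_l/(\epsilon^2s)\}$. Hence $x\le C\log\{e+m_l/(\epsilon^2s)\}$. Together with the VC bound, this yields
\begin{align*}
\log\mathcal N\le C\min\{(\epsilon t)^{-2},d\}\,\log\{e+m_l/(\epsilon^2s)\}\;.
\end{align*}
Dudley's integral, split at $\epsilon=1/\tau$, now gives
\begin{align*}
\esp_\varepsilon\sup_{u\in U}\Big|\sum_{\text{class }l}\varepsilon_i\phi_t(A_iu)\Big|\le Ct^{p-1}\sqrt s\,\log^{3/2}(2\tau)\sqrt{\log(e+m_l/s)}\;.
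\end{align*}
Since $L\ge k$ and $\tau\ge\tau_l$, we have $\esp\log(e+m_l/s)\le\log(e+C\tau^p2^{lp})\le C\log(2\tau)$. The expectation of the last display is therefore at most $C\sqrt{d^{1-p/2}\esp L}\;\tau^{p/2-1}\log^2(2\tau)$. This is summable in $j$ and $l$. Thus
\begin{align}\label{eq:R3}
\esp R\le C\sqrt{d^{1-p/2}\,\esp L}\;.
\end{align}

\medskip\noindent\textit{Step 5: conclusion.}
Symmetrization, (\ref{eq:R1})--(\ref{eq:R3}), and the inequalities of Cauchy--Schwarz and Jensen give, in all cases,
\begin{align*}
\esp Z_F\le C\sqrt{k\gamma}\,(\esp L/k)^{1-1/(\alpha\vee2)}\;.
\end{align*}
For $F_0(z)=|z|^p/p$ we have $L\le3k+pZ_{F_0}$. Since $\esp L$ is finite and $\gamma\le k$, it follows that $\esp L\le Ck$. Hence $\esp Z_F\le C\sqrt{k\gamma}$. Bousquet's inequality with $\sigma^2=2k$ and $t=2\log(kd)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:search}}
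The assumption $\delta+r\le c$ makes $\delta$ and $\log(kd)/k$ as small as we wish. We compare the search with a deterministic recursion. For a norm $g$ put
\begin{align*}
\Psi_g(w)=I\big(|\ip w\cdot|^\beta(g^*)^{\alpha-\beta}\big)\;,\qquad\mathcal J(a,b)=\alpha\int_a^bt^{\beta-\alpha-1}\rmd t\;.
\end{align*}
The quasi-spectral decomposition gives
\begin{align}\label{eq:annulus}
\frac nk\int_{a<g^*\le b}|\ip wx|^\beta\,\nu(\rmd x)=\mathcal J(a,b)\Psi_g(w)\;.
\end{align}
If $g\ge q$, then $g^*(x)\ge|\ip wx|/g(w)$ and H\"older's inequality show that
\begin{align}\label{eq:psi}
q^\alpha g^{\beta-\alpha}\le\Psi_g\le S^{1-\beta/\alpha}q^\beta\;.
\end{align}
Define $g_0=h_0$ and
\begin{align*}
g_j^\beta=2^{-j}h_0^\beta+\Phi_j\;,\qquad\Phi_j=2^\beta\mathcal J(1,256)\Psi_{g_{j-1}}\;.
\end{align*}
Each $g_j$ is an $L_\beta$ norm, and $5\le\mathcal J(1,256)\le C$.

We claim that, for all $j\ge1$,
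\begin{align}\label{eq:g}
\tfrac12g_{j-1}\le g_j\le2g_{j-1}\;,\qquad g_j\ge2q\;.
\end{align}
By (\ref{eq:start}) and (\ref{eq:psi}) we have $\Phi_1\le h_0^\beta$, which gives the first statement for $j=1$. If it holds for $j$, then $\Phi_{j+1}/\Phi_j$ lies between $2^{\beta-\alpha}$ and $2^{\alpha-\beta}$, so it holds for $j+1$. The second statement also follows by induction. If $g_{j-1}(w)\ge4q(w)$, use the first statement. Otherwise (\ref{eq:psi}) gives $\Phi_j(w)\ge2^\beta\cdot5\cdot4^{\beta-\alpha}q(w)^\beta\ge(2q(w))^\beta$.

Consider the deterministic annuli
\begin{align*}
E_j^-=\{2<g_{j-1}^*\le128\}\;,\qquad E_j^+=\{1/2<g_{j-1}^*\le512\}\;.
\end{align*}
They lie in $D^c$ because $g_{j-1}\ge2q$. They consist of $6$ and $10$ dyadic shells, against $8$ in the definition of $\Phi_j$, and $t^{\beta-\alpha}$ varies on $[1/2,512]$ by a factor of at most $2^{1/10}$. For $\delta\le1/10$, it follows from (\ref{eq:model}) and (\ref{eq:annulus}) that the sums
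\begin{align*}
\Sigma_j^\pm(w)=\frac{2^\beta}k\sum_i|\ip w{X_i}|^\beta\1{X_i\in E_j^\pm}
\end{align*}
have expectations between $0.6\,\Phi_j(w)$ and $1.5\,\Phi_j(w)$.

Apply Proposition \ref{prop:sampling} with $p=\beta$, $\xi=X\1{X\in E_j^\pm}$ and $N=1024g_j$. Its hypotheses follow from (\ref{eq:g}), the bound on the expectations, and $nP(D^c)\le2kS$. Moreover $\gamma/k$ is small; for $\alpha<2$ this uses $d^{\alpha-\beta}\le2$. With probability at least $1-C/(kd)$ we obtain, at every step of the search,
\begin{align*}
\Sigma_j^-\ge0.6\,\Phi_j-0.1\,g_j^\beta\;,\qquad\Sigma_j^+\le1.5\,\Phi_j+0.1\,g_j^\beta\;.
\end{align*}
On this event we show by induction that $g_j/2\le h_j\le2g_j$. If this holds for $j-1$, then
\begin{align*}
E_j^-\subseteq\{1<h_{j-1}^*\le256\}\subseteq E_j^+\;.
\end{align*}
The last term of (\ref{eq:search}) thus lies between $\Sigma_j^-$ and $\Sigma_j^+$. Hence $0.5\,g_j^\beta\le h_j^\beta\le1.6\,g_j^\beta$, which proves the claim for $j$.

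At the last step $2^{-j}h_0^\beta\le q^\beta$ by (\ref{eq:start}). The conclusion follows from (\ref{eq:psi}) and (\ref{eq:g}).\qed

\subsection{Proof of Theorem \ref{theo:upper}}
Each of the finitely many statements below holds with probability at least $1-C/(kd)$, conditionally on the success of the steps carried out on earlier blocks.

\medskip\noindent\textit{Order statistics.}
Suppose that $|n\pr(Y>t)-mt^{-\alpha}|\le\delta mt^{-\alpha}$ for $t\ge1$, where $m\le kd^\alpha$. Put $\eta(K)=\delta+\sqrt{\log(kd)/K}$. Apply Bernstein's inequality to the numbers of exceedances of the two levels $t$ given by $mt^{-\alpha}=K(1\pm C\eta(K))$, and take a union bound over $K$. This gives
\begin{align}\label{eq:order}
|\alpha\log Y_{(K)}-\log(m/K)|\le C\eta(K)
\end{align}
for all $K\le0.9m$ with $\eta(K)$ small. Similarly, $M=\#\{i:Y_i>1\}$ satisfies $|\log(M/m)|\le C\eta(m)$ if $\eta(m)$ is small.

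Let $\rho\le q^*$ be a norm with $m=n\nu\{\rho>1\}\ge ckd^{1/3}$. The integer $K$ in the definition of $\hat\alpha(\rho)$ then lies in $[ck,0.9m]$, and $\log(M/K)\ge c\log(2d)$. Hence
\begin{align}\label{eq:alpha}
|\hat\alpha(\rho)-\alpha|\le\frac{C(\delta+r)}{\log(2d)}\;.
\end{align}

\medskip\noindent\textit{Block 1.}
Apply Proposition \ref{prop:sampling} with $p=\alpha$, $N=2q$ and $\xi=\1{X\notin D}X/q^*(X)$. It gives $\sum_i|\ip w{\xi_i}|^\alpha\ge kq(w)^\alpha/2$ for all $w$. At most $4kS$ of the terms are nonzero, so $\max_i|\ip w{X_i}|\ge q(w)/(8d)$. Also $\max_iq^*(X_i)\le(kd)^3$, since the opposite event has probability at most $2kS(kd)^{-3\alpha}$. These two bounds imply (\ref{eq:start}).

The first coordinate, in absolute value and divided by $q(e_1)$, satisfies (\ref{eq:order}) with $m=k$. If $\alpha\ge2$, this gives $|\alpha'-\alpha|\le1/200$. If $\alpha<2$, then $k\ge d^{1-\alpha/2}$, so $\log(kd)\le C\log k$ and $|\alpha'-\alpha|\le C\eta(\sqrt k)/\log k\le\kappa$.

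\medskip\noindent\textit{Blocks 2--4.}
If $\alpha\ge2$, Proposition \ref{prop:search} applies on block 2. Its output satisfies $h^*\le q^*$ and
\begin{align*}
n\nu\{h^*>1\}\ge ckS^{2-\alpha/\beta}\ge ckd^{1/3}\;.
\end{align*}
By (\ref{eq:alpha}), $|\alpha''-\alpha|\le\kappa$. Thus, for every $\alpha>1$, the exponent on block 4 satisfies $0\le\alpha-\beta\le2\kappa$, so that $S^{1/\beta-1/\alpha}\le2$. Proposition \ref{prop:search} now gives $q^*/A\le\rho\le q^*$ for a constant $A\ge1$.

\medskip\noindent\textit{Block 5.}
Let $\tilde T$ be (\ref{eq:est}) with $\alpha$ in place of $\hat\alpha$, and let $q(v),q(w)\le1$. By (\ref{eq:model}) and (\ref{eq:I}),
\begin{align*}
|\esp\tilde T(v,w)-T(v,w)|\le\delta I\big(|H_\alpha(\ip v\cdot,\ip w\cdot)|\big)\le C\delta\;.
\end{align*}
Apply Proposition \ref{prop:sampling} with $p=\alpha$, $N=2Aq$ and $\xi=\1{\rho(X)>1}X/\rho(X)$, to constant multiples of $H_\alpha$ and of $|z|^\alpha$. Write $z_i=(\ip v{\xi_i},\ip w{\xi_i})$. By homogeneity we obtain, uniformly in $v$ and $w$,
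\begin{align*}
|\tilde T-\esp\tilde T|\le Cr\;,\qquad\sum_i|z_i|^\alpha\le Ck\;.
\end{align*}
It remains to replace $\alpha$ by $\hat\alpha$. The difference $\Delta=|\hat\alpha-\alpha|$ obeys (\ref{eq:alpha}). For $|z|\le A$, admissibility gives
\begin{align*}
|H_{\hat\alpha}(z)-H_\alpha(z)|\le C\Delta(1+|\log|z||)(|z|^{\hat\alpha}\vee|z|^\alpha)\le C\Delta\{|z|^\alpha\log(2d)+d^{-\alpha}\}\;.
\end{align*}
For the second inequality, treat $|z|\ge d^{-\alpha}$ and $|z|<d^{-\alpha}$ separately, using $\alpha>1$ in the latter case. At most $4kd^\alpha$ of the $z_i$ are nonzero. Therefore $|\hat T-\tilde T|\le C\Delta\log(2d)\le C(\delta+r)$.\qed

\subsection{Proof of Theorem \ref{theo:lower}}
Let $\Lambda_a$ be the symmetric measure on the line $\Rset a$ with $\Lambda_a\{ta:|t|>s\}=s^{-\alpha}$. For $\nu=(k/n)\int\Lambda_a\,\pi(\rmd a)$ we have
\begin{align*}
q(w)^\alpha=\int|\ip wa|^\alpha\pi(\rmd a)\;,\qquad T(w,w)=c_Hq(w)^\alpha\;.
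\end{align*}
We obtain $P$ by removing from $\nu$ its restriction to a subset of $D$ and adding an atom at the origin. Then (\ref{eq:model}) holds with $\delta=0$. Since $n\ge Ckd$, the atom has mass at least $1/2$ in all the constructions below.

Suppose that we have $M\ge2$ pairs in $\model$, each with such an atom, and that for $i\ne j$:
\begin{itemize}
\item $n\int_{x\ne0}(\rmd P_i/\rmd P_j-1)^2\rmd P_j\le c\log M$, with $c$ small;
\item some $w$ has $q_i(w),q_j(w)\le C$ and $|q_i(w)^\alpha-q_j(w)^\alpha|\ge\epsilon$.
\end{itemize}
The Kullback--Leibler divergences between the samples are then at most $2c\log M$. Fano's inequality, or Pinsker's inequality when $M<8$, shows that $\loss\ge c\epsilon$ with probability at least $1/3$ under one of the pairs (see \cite[Chapter 2]{Tsy}). It suffices to treat each term of the rate separately.

\medskip\noindent\textit{The terms $\delta$ and $\log d$.}
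Let $\nu_0=(k/n)\sum_{j=1}^d\Lambda_{e_j}$, and let $P_0$ retain the points $te_j$ with $|t|>1$. Both $(P_0,\nu_0)$ and $(P_0,(1+\delta)\nu_0)$ belong to $\model$, which gives $\epsilon=\delta$.

Next take the $d$ measures $\nu_0+\eta(k/n)\Lambda_{e_j}$, cut off in the same way. The integral in the first condition is at most $2k\eta^2$. We may therefore take $\epsilon=\eta=1\wedge c\sqrt{(\log d)/k}$, with $w=e_j$.

\medskip\noindent\textit{The term $G$ for $\alpha\ge2$.}
A related example for discretization of $L_p$ norms is given in \cite[Section 4]{DKM2}. Number the coordinates from $0$ to $d-1$ and put $s=k\wedge(d-1)$. If $s<8$, the previous bound suffices. Otherwise, the Varshamov--Gilbert lemma gives at least $2^{s/8}$ words $\omega\in\{0,1\}^s$ at mutual Hamming distances at least $s/8$. Put $\eta=c\sqrt{s/k}\le1$ and
\begin{align*}
\nu_\omega=\frac kn\Big\{\sum_{j=1}^{d-1}\Lambda_{e_j}+\frac1s\sum_{j=1}^s(1+\eta\omega_j)\Lambda_{e_0+e_j}\Big\}\;.
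\end{align*}
We have $|w_j|\le q_\omega(w)$ for all $j\ge1$, and $|w_0+w_j|\le q_\omega(w)$ for some $j\le s$. Hence $|w_0+w_j|\le3q_\omega(w)$ for all $j\ge1$. So we may let $P_\omega$ retain the points $te_j$ with $|t|>1$ and $t(e_0+e_j)$ with $|t|>1/3$. The integral in the first condition is at most $3^\alpha k\eta^2$, as required.

Given $\omega\ne\omega'$, put $t=s^{-1/\alpha}$. Define $w^\pm$ by $w_0^\pm=1$, $w_j^\pm=\pm t(\omega_j-\omega_j')$ for $1\le j\le s$, and zero otherwise. These vectors have bounded norm under both hypotheses. For $f=q_\omega^\alpha-q_{\omega'}^\alpha$,
\begin{align*}
f(w^+)-f(w^-)=\frac\eta s\sum_j|\omega_j-\omega_j'|\{(1+t)^\alpha-(1-t)^\alpha\}\ge\frac{\eta t}4\;.
\end{align*}
Thus we may take $\epsilon=\eta t/8\ge c\sqrt{G/k}$.

\medskip\noindent\textit{The term $G$ for $\alpha<2$.}
Let $\zeta$ be a standard Gaussian vector. Choose at least $2\vee e^{cd}$ unit vectors $u$ with $|\ip u{u'}|\le1/2$ for $u\neq u'$. For $\eta\le1$ put
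\begin{align*}
\nu_u=\frac k{n\,\esp|\zeta_1|^\alpha}\,\esp\big[(1+\eta\1{|\ip u\zeta|>1})\Lambda_\zeta\big]\;.
\end{align*}
Then $|w|_2\le q_u(w)\le2|w|_2$, so $P_u$ may retain the set $\{|x|_2>1\}$. Its mass is at most $Ckd^{\alpha/2}/n$, and the density ratios on it differ from $1$ by at most $\eta$. The first condition therefore holds with $\eta=1\wedge c\sqrt{d^{1-\alpha/2}/k}$. Furthermore,
\begin{align*}
q_u(u)^\alpha-q_{u'}(u)^\alpha=\frac\eta{\esp|\zeta_1|^\alpha}\,\esp\big[(|\ip u\zeta|^\alpha-1)(\1{|\ip u\zeta|>1}-\1{|\ip{u'}\zeta|>1})\big]\;,
\end{align*}
because the two indicators have the same mean. The integrand is nonnegative, and its expectation is a positive continuous function of $\ip u{u'}\in[-1/2,1/2]$. Hence we may take $\epsilon=c\eta$.\qed

\subsection{Proof of Theorem \ref{theo:pair}}
For $d<200$ the claim follows from Theorem \ref{theo:lower}. Otherwise put $s=k\wedge\lfloor d/100\rfloor\ge2$ and $\eta=s/(2k)$. Under the pair $(P_0,\nu_0)$ above, we shall select a portfolio whose observed losses have the law of a less risky one.

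For $A\subseteq\{1,\dots,d\}$ with $|A|=s$, put $w_A=s^{-1/\alpha}\sum_{j\in A}e_j$. Then $q_0(w_A)=1$. Let $E_A$ be the event that $|\hat T(w_A,w_A)-c_H|<|c_H|\eta/2$. For a finite configuration $\pi$ of nonzero numbers, let $f_A(\pi)$ be the probability of $E_A$ when the series $(\ip{w_A}{X_i})_{i\le n}$ is a uniformly random arrangement of $\pi$ padded with zeros. Set $f_A(\pi)=0$ if $\pi$ has more than $n$ points. This is well defined because the estimator is pairwise.

The laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ are within total variation distance $p$ \cite{BH}. At a cost of $kd/n$, we may thus replace the configuration of nonzero observations by independent Poisson processes on the $d$ axes. Let $N_j$ be the number of points $te_j$ with $|t|s^{-1/\alpha}>y_0:=2^{-1/\alpha}$. It is Poisson with mean $2k/s$. Accept axis $j$ with probability $(1-\eta)^{N_j}$, independently over $j$. Each axis is accepted with probability $1/e$. Given acceptance, its process is Poisson, with the intensity of the points counted by $N_j$ multiplied by $1-\eta$.

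Let $A$ consist of the first $s$ accepted axes. By Chebyshev's inequality, these exist with probability at least $0.99$. Given $A$, the nonzero values of $\ip{w_A}{X_i}$ form a Poisson process $\Pi$ on $\Rset$ with intensity
\begin{align*}
\chi(\rmd y)=k\big\{\1{s^{-1/\alpha}<|y|\le y_0}+(1-\eta)\1{|y|>y_0}\big\}\Lambda_1(\rmd y)\;,
\end{align*}
which does not depend on $A$. An i.i.d.\ sample is a uniformly random arrangement of its configuration. Hence
\begin{align}\label{eq:pair}
\pr_0(\loss<|c_H|\eta/2)\le0.01+\frac{kd}n+\max_A\esp f_A(\Pi)\;.
\end{align}

Fix a maximizing $A$. Choose a basis $a_1,\dots,a_d$ with $\ip{w_A}{a_1}=1$ and $\ip{w_A}{a_j}=0$ for $j\ge2$, and put
\begin{align*}
\nu_A=\frac kn\Big\{(1-\eta)\Lambda_{a_1}+\sum_{j\ge2}\Lambda_{a_j}\Big\}\;.
\end{align*}
Let $P_A$ be the image of $\chi/n$ on $\Rset a_1$, agree with $\nu_A$ on $\{ta_j:|t|>1\}$ for $j\ge2$, and have its remaining mass at the origin. Since $1-\eta\ge1/2$, the point $y_0a_1$ belongs to the set $D$ of $\nu_A$. Thus $(P_A,\nu_A)$ satisfies (\ref{eq:model}) with $\delta=0$.

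Under this pair $q(w_A)^\alpha=1-\eta$, so $E_A$ implies $\loss\ge|c_H|\eta/2$. The nonzero values of $\ip{w_A}{X_i}$ are within total variation distance $kd/n$ of $\Pi$. Combining this with (\ref{eq:pair}) gives
\begin{align*}
\pr_0(\loss\ge|c_H|\eta/2)+\pr_A(\loss\ge|c_H|\eta/2)\ge0.99-\frac{2kd}n\ge\frac23\;.
\end{align*}
Since $\eta\ge c\{1\wedge(d/k)\}$, the theorem follows.\qed

\section{Additional comments and future research}
\begin{enumerate}
\item The number $k$ counts the exceedances of one portfolio. The estimator uses of the order of $kS$ observations in total. The gain comes from those that are extreme for other portfolios, which is the mechanism of \cite{KT}.
\item Condition (\ref{eq:model}) concerns the vector and is stronger than a Pareto approximation for each projection. It forces $n\ge(1-\delta)kS$, and $S$ is of order $d^{\alpha/2}$ for spherical $\nu$. For a particular law, such as the multivariate $t$, the projections may allow a larger $k$ than the vector does. Theorems \ref{theo:upper} and \ref{theo:pair} compare methods on a common class, not law by law.
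\item Condition (\ref{eq:model}) also requires $P$ to be absolutely continuous with respect to $\nu$ in the tail. Proposition \ref{prop:sampling} does not need this. It would be useful to have a weaker bias condition that covers factor models with additive noise.
\item We have not treated $\alpha\le1$, the conditional tail expectation for $\alpha<2$, a data-driven choice of $k$, or serial dependence. The five blocks and the numerical constants were chosen for the proof, and the finite-sample behaviour of the procedure remains to be studied.
\end{enumerate}

\end{document}
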